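# Exact Prediction and Recovery Limits for Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding places $n$ items in $\mathbb R^d$ using noisy answers to the question "is $i$ closer to $j$ or to $k$?" Existing guarantees give the number of answers needed only up to constant or logarithmic factors. This paper determines the whole learning curve for Gaussian points when $d\to\infty$ and $d=o(n)$, with logistic, Gaussian or no noise. First, recovery has a sharp threshold at $\alpha_c nd$ random triplets, with $\alpha_c$ explicit. Without noise, $\alpha_c\approx0.92$. Second, prediction and recovery separate. Below the threshold one can predict 69.6% of new noiseless answers, yet no estimate of the Gram matrix is asymptotically better than zero. Third, above the threshold both optimal errors are given exactly by an integral equation. Fourth, when $d\ge\log^5n$, a polynomial-time algorithm attains these errors, and it can learn the noise law from the data.

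## 1 Ordinal Embedding

Ordinal embedding seeks points whose distances agree with a set of comparisons. An embedding can be judged by how well it predicts new comparisons, or by how close it is to the true points.

Jain, Jamieson and Nowak [1] proved that $O(dn\log n)$ random noisy triplets suffice for prediction. They related prediction to recovery and conjectured that their sample size is tight. Later work gave rates for the Gram matrix [2], faster algorithms [3], and the order $nd$ of the distribution-free sample complexity [4]. Complete noiseless data are treated in [5, 6]. These results do not locate the sample size at which recovery begins, although experiments show a range where every method tested fails [7]. Nor do they say how much recovery is implied by a moderate held-out accuracy, a standard measure of success [8].

We answer both questions for Gaussian points, the configuration used in the experiments of [1].

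The closest exact results concern matrix estimation. Cavaliere et al. [9] give non-rigorous replica formulas for sparsely observed inner products when $n$ exceeds every power of $d$. Rigorous formulas for growing rank are known for fully observed matrices [10], and for sensing matrices that obey a uniform central limit theorem [11], which triplets do not. Distance comparisons also involve the norms of the points. This causes the gap between prediction and recovery, and it makes the order parameter a function rather than a number.

We use several ideas from that literature:

- The iteration is modelled on generalized approximate message passing [12], and its analysis on tree expansions [13, 14].
- The diagonal correction in the spectral step comes from the inhomogeneous spiked Wigner model [15, 16].
- Approximating a spectral start by a linear iteration follows [17].
- Deriving a lower bound by integrating an algorithm's performance follows [18].

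### 1.1 Ordinal Embedding of Gaussian Points

Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors, with Gram matrix $G^\star$ and squared distances $D^\star_{ij}$. For a triplet $t=(i,j,k)$ of distinct items, put

$$z_t=\frac{D^\star_{ik}-D^\star_{ij}}{\sqrt{8d}}=\frac{\langle x_i,x_j-x_k\rangle}{\sqrt{2d}}+\rho_k-\rho_j,\qquad \rho_i=\frac{\|x_i\|^2-d}{\sqrt{8d}}.$$

We call $\rho_i$ the *radius* of item $i$. Its law converges in total variation to $\nu=N(0,1/4)$.

> **Ordinal Embedding of Gaussian Points.** Draw $m$ independent uniform triplets. For each, observe $y_t=1$ with probability $f(z_t)$ and $y_t=-1$ otherwise. Find the smallest possible *recovery error* $\mathbb E\|\widehat G-G^\star\|_F^2/\mathbb E\|G^\star\|_F^2$ and the smallest possible *prediction error* $\mathbb P(\widehat y_t\ne y_t)$ on a new triplet.

### 1.2 Organization of Paper

Section 2 states the limits. Section 3 gives an algorithm that attains them, and Section 4 proves that no estimator does better. The lemmas are proved in the supplementary materials.

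### 1.3 Notation and Assumptions

**Assumption 1.** As $n\to\infty$, we have $d\to\infty$, $d/n\to0$, $m/n\to\infty$ and $m/(nd)\to\alpha\in[0,\infty)$.

**Assumption 2.** The link $f$ is fixed, log-concave and nondecreasing from $0$ to $1$, with $f(-z)=1-f(z)$.

This covers logistic and probit links of any slope. It also covers the step function, which is the noiseless case.

We write $\|\cdot\|$ and $\|\cdot\|_*$ for the operator and nuclear norms, $M_i$ for row $i$ of $M$, and $\Phi$ for the standard normal distribution function. For an $n\times d$ matrix $M$, define

$$w_{ij}(M)=\frac{\langle M_i,M_j\rangle}{\sqrt d},\qquad \omega_t(M)=\frac{w_{ij}(M)-w_{ik}(M)}{\sqrt2},\qquad A_t=\frac{e_i(e_j-e_k)^T+(e_j-e_k)e_i^T}{\sqrt{2d}}.$$

For a function $\varphi$, the matrix $\varphi M$ has rows $\varphi(\rho_i)M_i$, and $\mathbb E\varphi$ means $\int\varphi\,d\nu$.

To separate directions from radii, let $X$ have rows $\chi_ix_i/\|x_i\|$, where the $\chi_i$ are independent copies of $\|x_i\|$. Then $X$ has independent standard normal entries and is independent of the radii. Moreover,

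$$\mathbb E\|G^\star\|_F^2\sim n^2d,\qquad \mathbb E\|G^\star-XX^T\|_F^2=o(n^2d),\qquad z_t=\omega_t(X)+\rho_k-\rho_j+o_{\mathbb P}(1).$$

As a proof device we use side information $Y_s=\sqrt sX+Z$, where $Z$ is an independent copy of $X$. The actual problem has $s=0$.

## 2 Prediction and Recovery Limits

The answer is expressed through a scalar model of one comparison. For $Q\in[0,1)$ and $b\in\mathbb R$, let $\omega\sim N(0,Q)$ and $u=\omega+\sqrt{1-Q}\,\zeta$, with $\zeta$ an independent standard normal. Let $y=1$ with probability $f(u+b)$, and $y=-1$ otherwise. Define

$$P(x,Q)=\mathbb Ef(x+\sqrt{1-Q}\,\zeta),\qquad g(y,x,Q)=\partial_x\log P(yx,Q),\qquad J(Q,b)=\mathbb E\,g(y,\omega+b,Q)^2 .$$

Thus $J$ is the Fisher information in one answer when the part $\omega$ of $u$ is already known. It is even in $b$.

A *profile* is a continuous function $q$ from $\mathbb R$ to a compact subset of $(0,1)$. We always write $\sigma=q/(1-q)$. The value $q(\rho)$ will be the fraction of the variance of a point of radius $\rho$ that the data explain.

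Given $q$, draw $\rho_1,\rho_2,\rho_3$ independently from $\nu$, write $q_l=q(\rho_l)$, and run the scalar model with

$$Q=q_1(q_2+q_3)/2,\qquad b=\rho_3-\rho_2 .$$

Let $\mathcal K_q$ be the operator on $L^2(\nu)$ with kernel

$$\kappa_q(\rho,\rho')=\mathbb E[J(Q,b)\mid\rho_1=\rho,\rho_2=\rho']+\mathbb E[J(Q,b)\mid\rho_1=\rho',\rho_2=\rho].$$

The equation of interest is

$$\sigma=s+\alpha\,\mathcal K_q\,q. \tag{1}$$

At $q=0$ the kernel is $a(\rho)+a(\rho')$, where $a(\rho)=\int J(0,\rho-\rho')\,d\nu(\rho')$. Its largest eigenvalue is $1/\alpha_c$, where

$$\alpha_c=\frac1{\mathbb Ea+\sqrt{\mathbb Ea^2}} .$$

**Lemma 1.** *If $s>0$ or $\alpha>\alpha_c$, exactly one profile $q_{\alpha,s}$ solves (1). It is locally Lipschitz in $(\alpha,s)$ in the supremum norm. Every profile lies in an invariant order interval on which the right side of (1) is a strict contraction for the metric $\|\log(\sigma/\sigma')\|_\infty$, uniformly for nearby $(\alpha,s)$.*

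*Set $q_{\alpha,0}=0$ for $\alpha\le\alpha_c$. Then $(\alpha,s)\mapsto q_{\alpha,s}\in L^1(\nu)$ is continuous on $[0,\infty)^2$.*

**Theorem 1.** *Under Assumptions 1 and 2, let $q=q_{\alpha,0}$. Then*

$$\inf_{\widehat G}\frac{\mathbb E\|\widehat G-G^\star\|_F^2}{\mathbb E\|G^\star\|_F^2}\to1-(\mathbb Eq)^2,\qquad \inf_{\widehat y}\mathbb P(\widehat y_t\neq y_t)\to\mathbb E\,P(-|\omega+b|,Q).$$

*In particular, nontrivial recovery is possible if and only if $\alpha>\alpha_c$. If $d\ge\log^5n$, then for every $\varepsilon>0$ a polynomial-time algorithm comes within $\varepsilon$ of both limits.*

The proof is completed in Section 4. Setting $q=0$ shows that the learning curve has a long plateau.

**Corollary 1.** *Throughout the range $n\ll m\le\alpha_cnd$, the optimal recovery error tends to $1$. The optimal prediction error tends to $\mathbb Ef(u-|b|)<1/2$, where $u\sim N(0,1)$ and $b\sim N(0,1/2)$ are independent.*

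Without noise, $J(0,b)=\Phi'(b)^2/(\Phi(b)\Phi(-b))$, and numerical integration gives $\alpha_c\approx0.92$. The prediction error on the plateau is then $\pi^{-1}\arccos(1/\sqrt3)\approx0.304$. An embedding can therefore answer almost 70% of held-out triplets correctly while explaining a vanishing fraction of the Gram matrix.

The two stages correspond to the two nonzero eigenspaces of the triplet operator computed in [1, Lemma 6]. The eigenspace of dimension $n-1$ carries the radii and is learned once $m\gg n$. The other carries the inner products and stays hidden until $m=\alpha_cnd$.

Finally, $q_{\alpha,0}<1$ for finite $\alpha$, and $q_{\alpha,0}\to1$ as $\alpha\to\infty$. So $m/(nd)\to\infty$ is necessary and sufficient for vanishing recovery error in this model, with no logarithmic factor.

## 3 An Optimal Embedding Algorithm

The algorithm must reuse almost all the data in every round, because spending fresh data on each round would lose the constant. We arrange this by leaving out blocks recursively.

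Fix a cutoff $R$, a number of rounds $L$ and an integer $B>L$. Put $\beta=\alpha/(B+2)$. Divide the sample into blocks $0,\dots,B$ of independent Poisson$(\beta nd)$ sizes. There are enough triplets with probability tending to one. Let $\mathcal K^R_q$ denote $\mathcal K_q$ with $J$ replaced by $J\,\mathbf 1\{|b|\le R\}$.

**Step 1: radii.** Let $F_i$ be the fraction of answers $y=1$ among the triplets of block $0$ whose third item is $i$. Set

$$\widehat\rho_i=\tfrac12\Phi^{-1}\big(\operatorname{rank}(F_i)/(n+1)\big).$$

From here on, the algorithm evaluates every function of the radii at $\widehat\rho$. In particular this defines $\widehat b_t$ and $\widehat Q_t$.

For sets $I\subset\{1,\dots,B\}$ of size $B-L+\ell$, where $\ell=0,\dots,L$, we compute an $n\times d$ matrix $U_I$ and a profile $q^{(\ell)}$. The map $\operatorname{clip}$ truncates singular values at $\sqrt n$ and then row norms at $\sqrt d$.

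**Step 2: start ($\ell=0$).** If $s=0$, put $\mathcal K=|I|\beta\,\mathcal K_0^R$ and let $q^{(0)}$ be the profile solving $\sigma=\mathcal Kq$. Form

$$S_I=\sum_{t\text{ in the blocks }I}g(y_t,\widehat b_t,0)\,\mathbf 1\{|\widehat b_t|\le R\}\,A_t-\operatorname{diag}\big((\mathcal K1)(\widehat\rho_i)\big).$$

Take its top $d$ eigenvectors, scale each to squared length $n\,\mathbb Eq^{(0)}$, and clip to obtain $U_I$. If $s>0$, take instead $\sigma^{(0)}=s$ and $U_I=\operatorname{clip}(\sqrt sY_s/(1+s))$.

**Step 3: update ($\ell\ge1$).** Put $q=q^{(\ell-1)}$ and $\sigma^{(\ell)}=s+|I|\beta\,\mathcal K_qq$. For each block $\Delta\in I$, with $U=U_{I\setminus\Delta}$, compute

$$H_\Delta=\sum_{t\in\Delta}g\big(y_t,\omega_t(U)+\widehat b_t,\widehat Q_t\big)A_tU+\beta(\mathcal K_qq)\,U .$$

If $s=0$, multiply each $H_\Delta$ on the right by the orthogonal matrix that brings it closest to $H_{\min I}$ in Frobenius norm. Then set

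$$U_I=\operatorname{clip}\Big(\frac1{1+\sigma^{(\ell)}}\Big(\sqrt sY_s+\sum_{\Delta\in I}H_\Delta\Big)\Big).$$

The output is $U=U_{\{1,\dots,B\}}$. The work consists of scalar function evaluations and a bounded number of matrix products and decompositions.

**Theorem 2.** *Let $\alpha>0$. Suppose either that $s>0$, or that $s=0$, $\alpha>\alpha_c$ and $d\ge\log^5n$. Given $\varepsilon>0$, take $R$, then $L$, then $B$ large enough. Then $q=q^{(L)}$ satisfies $\|q-q_{\alpha,s}\|_\infty\le\varepsilon$, and:*

1. *The recovery error of $UU^T$ tends to $1-(\mathbb Eq)^2$.*
2. *For a new triplet, $(y_t,\omega_t(U),\widehat b_t,\widehat Q_t)$ converges in law to $(y,\omega,b,Q)$.*
3. *If $s>0$, then $\mathbb E\|U-X\|_F^2/(nd)\to1-\mathbb Eq$.*

*Proof.* We state five lemmas and then argue by induction on $\ell$.

**Lemma 2.** *If Step 1 uses $m_0$ triplets and $m_0/n\to\infty$, then $n^{-1}\sum_i\mathbb E(\widehat\rho_i-\rho_i)^2\to0$. If $m_0\asymp nd$ and $d\ge\log^5n$, then also $\max_i|\Phi(2\widehat\rho_i)-\Phi(2\rho_i)|\to0$ in probability.*

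Represent the sample as a Poisson process $\Pi$ of points $(\tau,t,\eta)$, with rate $nd$ in the time $\tau$. Here $t$ is a uniform triplet, $\eta$ is uniform on $[0,1]$, and $y_t=\operatorname{sign}(f(z_t)-\eta)$. Blocks are time intervals of length $\beta$. Let $\widetilde\Pi$ be $\Pi$ minus its intensity.

We approximate the iterates by *ideal matrices*. These are fixed expressions built from $X$ and $Z$ by linear combinations, by $M\mapsto\varphi M$ for bounded continuous $\varphi$, and by

$$M\mapsto\int_{\tau\in\Delta}p_t\,A_tM\,d\widetilde\Pi. \tag{2}$$

In (2), $p_t$ is a polynomial in variables $w^\circ_{ij}(N)$ and $w^\circ_{ik}(N)$, defined next. Its coefficients are bounded continuous functions of $(\eta,\rho_i,\rho_j,\rho_k)$. The matrix $M$ and all the matrices $N$ must be ideal and must not use the time interval $\Delta$.

By construction, a row of an ideal matrix has the form $M_i=\sum_lM_i^{(l)}$, where $M_i^{(l)}$ is a combination of $X_l$ and $Z_l$ with scalar coefficients. We set

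$$w^\circ_{ij}(M)=d^{-1/2}\sum_{l\ne l'}\langle M_i^{(l)},M_j^{(l')}\rangle .$$

Each $w^\circ$ is a sum over the $d$ coordinates. A *Wick monomial* is a product of such variables in which only terms with distinct coordinates are kept.

**Lemma 3.** *There is a bilinear form $c$ on ideal matrices, whose values are bounded continuous functions, with the following properties.*

*(a) Fix finitely many distinct items and condition on their radii. The joint moments of the variables $\langle M_i,N_i\rangle/d$ and $w^\circ_{ij}(M)$ are bounded. Up to $o(1)$, they are the moments of the constants $c(M,N)(\rho_i)$ and of centered Gaussians. These Gaussians are independent for different pairs $\{i,j\}$. For one pair, the covariance is $c(M,N)(\rho_i)\,c(M,N)(\rho_j)$. Wick monomials enter these moments as Gaussian Wick products.*

*(b) $\mathbb E(w_{ij}(M)-w^\circ_{ij}(M))^2=O(d/n)$.*

*(c) Two integrals (2) over disjoint intervals have $c=0$.*

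*(d) Let $k_{ij}$ be a Wick monomial of degree at least two in the variables $w^\circ_{ij}$, times a bounded function of $(\rho_i,\rho_j)$. Then $\mathbb E\,k_{12}k_{32}k_{34}k_{14}=O(d^{-2}+n^{-1})$.*

Put $|M|^2=\limsup_n\mathbb E\|M\|_F^2/(nd)$, and write $M\approx N$ when $|M-N|=0$. Call $U$ *regular* over a set of times if:

- it is a function of the radii, $X$, $Z$, block $0$ and the samples at those times; and
- it is a $|\cdot|$-limit of ideal matrices that use only those times.

Since $\|c(M,N)\|_{L^1(\nu)}\le|M||N|$, the form $c$ extends to regular matrices. Write $\bar c=\mathbb Ec$. We say that $U$ *has profile $q$* if $c(X,U)=c(U,U)=q$.

**Lemma 4.** *Let $U,V$ be regular, and let $i\ne j$ be uniform items.*

*(a) $\langle U_i,V_i\rangle/d-c(U,V)(\rho_i)\to0$ in $L^1$. For bounded continuous $\varphi$, the matrix $\varphi U$ is regular, and evaluating $\varphi$ at $\widehat\rho$ does not change it up to $\approx$.*

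*(b) $\mathbb E\|U^TV/n-\bar c(U,V)I_d\|_*=o(d)$. Also, $U\approx\widetilde U$ for some $\widetilde U$ with $\widetilde U^T\widetilde U=\bar c(U,U)\,nI_d$.*

*(c) If $c(U,U)\le1$, then $\operatorname{clip}(U)\approx U$.*

*(d) If $\bar c(U,V)>0$ and the orthogonal matrix $O$ minimizes $\|UO-V\|_F$, then $UO\approx U$.*

*(e) If $\|U\|\le\sqrt n$, $M$ is ideal and $|U-M|\le\varepsilon\le1$, then $\limsup\mathbb E(w_{ij}(U)-w^\circ_{ij}(M))^2\le C\varepsilon^2$.*

Call an $n\times n$ matrix *negligible* if the sum of its $d$ largest squared singular values has expectation $o(d)$. Such a matrix sends any $n\times d$ matrix of operator norm $O(\sqrt n)$ to a matrix $\approx0$. It also has only $o_{\mathbb P}(d)$ singular values above any fixed positive level.

**Lemma 5.** *Let $\Delta$ be a finite union of intervals of total length $\beta$, disjoint from block $0$. Let $U=\operatorname{clip}(U)$ be regular, not use $\Delta$, and have profile $q$. The case $U=0$, $q=0$ is allowed. For $R\le\infty$, put*

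$$h_t=g(y_t,\omega_t(U)+\widehat b_t,\widehat Q_t)\,\mathbf 1\{|\widehat b_t|\le R\},\qquad \sum_{t\in\Delta}h_tA_t=K+W,$$

*where $K$ is the conditional mean given everything outside $\Delta$. Let $\kappa$ be the kernel of $\mathcal K_q^R$.*

*(a) Up to a negligible matrix, $K_{ij}=\frac\beta n\kappa(\rho_i,\rho_j)(\langle X_i,X_j\rangle-\langle U_i,U_j\rangle)$. Moreover, $KU\approx\beta(\mathcal K^R_qq)(X-U)$.*

*(b) Let $V$ be regular, not use $\Delta$, and have row norms $O(\sqrt d)$. Then $WV$ is regular, and*

$$c(WV,WV)=\beta\,\mathcal K^R_q\,c(V,V),\qquad c(WV,X)=c(WV,Z)=0 .$$

*Two such matrices built from disjoint sets $\Delta$ have $c=0$.*

**Lemma 6.** *Let $s=0$ and $d\ge\log^5n$. For the matrix $U_I$ of Step 2, there is an orthogonal $O_I$ such that $U_IO_I$ is regular over $I$ with profile $q^{(0)}$.*

We claim that at every level $\ell$, some $U_IO_I$ is regular over $I$ with profile $q^{(\ell)}$, and that $O_I$ is the identity when $s>0$. At level $0$ this is Lemma 6, or Lemma 4(c) when $s>0$.

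For the inductive step, the weights in $H_\Delta$ do not change when $U$ is rotated. Lemma 5 therefore gives

$$H_\Delta O_{I\setminus\Delta}\approx\beta(\mathcal K_qq)X+\Xi_\Delta,\qquad c(\Xi_\Delta,\Xi_\Delta)=\beta\,\mathcal K_qq .$$

The $\Xi_\Delta$ are $c$-orthogonal to each other, to $X$ and to $Z$. Any two of the matrices $H_\Delta O_{I\setminus\Delta}$ thus have $\bar c>0$. By Lemma 4(d), the rotations in Step 3 bring all the $H_\Delta$ to the frame of $H_{\min I}$.

Take $O_I=O_{I\setminus\min I}$. The sum in Step 3, multiplied by $O_I$, is $\approx\sigma^{(\ell)}X+\Xi$, where $c(\Xi,X)=0$ and $c(\Xi,\Xi)=\sigma^{(\ell)}$. Dividing by $1+\sigma^{(\ell)}$ gives profile $q^{(\ell)}$, and clipping has no effect by Lemma 4(c). This proves the claim.

Part 1 now follows from Lemma 4(b), the operator norm bounds on $U$ and $X$, and

$$\|UU^T-XX^T\|_F^2=\|U^TU\|_F^2-2\|U^TX\|_F^2+\|X^TX\|_F^2 .$$

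Part 2 follows from Lemmas 2, 3(a) and 4(e). Part 3 follows from Lemma 4(a).

It remains to choose the constants. When $s=0$, take $R$ so large that the top eigenvalue of $\alpha\mathcal K_0^R$ exceeds $1$. For large $B$, the proof of Lemma 1 shows that $q^{(0)}$ exists, is unique and lies in a fixed order interval. All the lengths $|I|\beta$ tend to $\alpha$ as $B\to\infty$. The contraction in Lemma 1 then gives $q^{(L)}\to q_{\alpha,s}$ uniformly, as first $B$ and then $L$ tend to infinity. ∎

The radii also reveal the link, before anything is known about the inner products.

**Corollary 2.** *Theorem 2 remains true when the algorithm uses, in place of $f$, an estimate computed from block $0$.*

*Proof.* Step 1 does not use $f$. The proof of Lemma 2 shows that $F_i-\Psi_f(\widehat\rho_i)\to0$ in mean square, where $\Psi_f(\rho)=\mathbb Ef(\rho+\sqrt{5/4}\,\zeta)$.

Fix a weakly dense sequence of links satisfying Assumption 2. Among a slowly growing number of them, let $\widehat f$ minimize $\sum_i(F_i-\Psi_{\widehat f}(\widehat\rho_i))^2$. The functions $\Psi$ are uniformly Lipschitz, so $\Psi_{\widehat f}\to\Psi_f$ in $L^2(\nu)$, in probability. Helly's theorem and the injectivity of Gaussian smoothing give $\widehat f\to f$ weakly.

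Hence $P$, $g$ and $J$ converge locally uniformly, and $a$ with cutoff $R$ converges uniformly. The profile $q^{(0)}$ converges because it is the fixed point of a contraction. The later profiles converge by dominated convergence. The linear growth of $g$ is uniform over links. So the weights change by $o(1)$, uniformly in Step 2 and in $L^2$ in Step 3. These are the same kinds of error that $\widehat\rho$ causes, and the proofs of Lemmas 4–6 apply unchanged. ∎

## 4 Lower Bounds

We show that the algorithm is optimal even against an observer who knows the radii. Let $\mathcal D$ consist of $\lfloor\alpha nd\rfloor$ answered triplets, and let $\mathcal F=(\rho,Y_s,\mathcal D)$. For a new triplet $t$, define

$$e_n(\alpha,s)=\frac{\mathbb E\|X-\mathbb E[X\mid\mathcal F]\|_F^2}{nd},\qquad \iota_n(\alpha,s)=I(X;y_t\mid t,\mathcal F).$$

The mutual information $\iota_n$ is the smallest excess logarithmic loss of a prediction of $y_t$. Both quantities are nonincreasing in $\alpha$ and $s$.

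With $h_2$ the binary entropy, the scalar counterpart of $\iota_n$ is

$$\phi(Q,b)=\mathbb Eh_2(P(\omega+b,Q))-\mathbb Eh_2(f(u+b)).$$

Since $\partial_QP=-\frac12\partial_x^2P$, we have $\partial_Q\phi=-J/2$. Also $\phi\to0$ as $Q\to1$.

**Theorem 3.** *For $\alpha,s>0$ and $q=q_{\alpha,s}$, we have $e_n\to1-\mathbb Eq$ and $\iota_n\to\mathbb E\phi(Q,b)$.*

*Proof.* Apply Theorem 2 to the estimate $U$ and to the prediction $P(\omega_t(U)+\widehat b_t,\widehat Q_t)$, truncated slightly away from $0$ and $1$. This gives

$$\limsup e_n\le1-\mathbb Eq,\qquad\limsup\iota_n\le\mathbb E\phi(Q,b). \tag{3}$$

We compute $I(X;\mathcal D\mid\rho,Y_s)/(nd)$ in two ways. By the chain rule it equals $\int_0^\alpha\iota_n(\alpha',s)\,d\alpha'+o(1)$. By the I-MMSE identity [19], its derivative in $s$ is $\frac12(e_n-\frac1{1+s})\le0$. It is nonnegative for all $s$, so

$$\int_0^\alpha\iota_n(\alpha',s)\,d\alpha'\ \ge\ \frac12\int_s^\infty\Big(\frac1{1+r}-e_n(\alpha,r)\Big)dr-o(1). \tag{4}$$

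We claim that the bounds in (3) make the two sides of (4) equal. Consider

$$\Theta(\alpha,s;q)=\alpha\,\mathbb E\phi(Q,b)+\tfrac12\mathbb E\big[s(1-q)-q-\log(1-q)\big]-\tfrac12\log(1+s).$$

Its derivative in $q$ in a direction $v$ is $\frac12\mathbb E[(\sigma-s-\alpha\mathcal K_qq)v]$, which vanishes at $q_{\alpha,s}$. Since $q_{\alpha,s}$ is locally Lipschitz, the function $\Theta^*=\Theta(\alpha,s;q_{\alpha,s})$ satisfies

$$\partial_\alpha\Theta^*=\mathbb E\phi(Q,b),\qquad\partial_s\Theta^*=\tfrac12\Big(1-\mathbb Eq-\frac1{1+s}\Big).$$

Direct substitution gives $\Theta^*(0,s)=0$. Since $q\ge s/(1+s)$, integrating the first identity gives $\Theta^*\to0$ as $s\to\infty$. Substituting the bounds (3) therefore turns each side of (4) into $\Theta^*(\alpha,s)$, as claimed.

Suppose one of the bounds in (3) had slack at some point, along a subsequence. By monotonicity and the continuity of the limits, the slack would persist on an interval. Fatou's lemma would then contradict (4), taken over a range containing that interval. ∎

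*Proof of Theorem 1.* By monotonicity in $m$ and continuity in $\alpha$, it suffices to prove the lower bounds for $m=\lfloor\alpha nd\rfloor$ with $\alpha>0$. Let $U$ be the output in Theorem 2 for small $s,\varepsilon>0$.

**Prediction.** By Theorem 3, the algorithm's predicted probability has logarithmic loss arbitrarily close to the optimum given $\mathcal F$. By Pinsker's inequality, it is close in $L^2$ to the posterior probability. So the optimal prediction error given $\mathcal F$ tends to $\mathbb EP(-|\omega+b|,Q)$, evaluated at $q_{\alpha,s}$. Letting $s\to0$ gives the lower bound.

**Recovery.** Couple the side information so that $Y_s$ is a noisier version of $Y_r$ for $r\ge s$. Let $\bar X$ and $\Sigma$ be the posterior mean and the $nd\times nd$ posterior covariance of $X$, given $\mathcal F_r=(\rho,Y_r,\mathcal D)$. We have $nd\,\partial_re_n=-\mathbb E\|\Sigma\|_F^2$ [20]. Hence some $r=r_n\in[s,2s]$ has $\mathbb E\|\Sigma\|_F^2\le nd/s$.

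Each entry of $\mathbb E[XX^T\mid\mathcal F_r]-\bar X\bar X^T$ is the trace of a $d\times d$ block of $\Sigma$. The expected squared Frobenius norm of this matrix is thus at most $nd^2/s=o(n^2d)$.

By Pythagoras and Theorem 3,

$$\mathbb E\|\bar X-U\|_F^2/(nd)\le\mathbb Eq_{\alpha,2s}-\mathbb Eq_{\alpha,s}+\varepsilon+o(1).$$

Also $\|U\|\le\sqrt n$ and $\|\bar X\|\le\mathbb E[\|X\|\mid\mathcal F_r]$, and $\|X\|$ has a Gaussian tail above $2\sqrt n$. So $\bar X\bar X^T$ is close to $UU^T$, and

$$\mathbb E\big\|\mathbb E[XX^T\mid\mathcal F_r]\big\|_F^2\le\big((\mathbb Eq_{\alpha,0})^2+\delta+o(1)\big)n^2d,$$

where $\delta\to0$ as $s,\varepsilon\to0$. Subtracting this from $\mathbb E\|XX^T\|_F^2\sim n^2d$ gives the lower bound.

**Attainment.** For $\alpha\le\alpha_c$, run Step 1 on all the data and take $\widehat G=0$ and $\widehat y_t=\operatorname{sign}\widehat b_t$. For $\alpha>\alpha_c$ and $d\ge\log^5n$, use Theorem 2 with $s=0$, and take $\widehat G=UU^T$ and $\widehat y_t=\operatorname{sign}(\omega_t(U)+\widehat b_t)$.

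For smaller $d$ we remove the side information by an entropy argument. Let $\mathsf H_n(\alpha,s)$ be the entropy of $y_t$ given $(t,Y_s,\mathcal D)$. The chain rule gives

$$\int_0^\alpha\big(\mathsf H_n(\alpha',0)-\mathsf H_n(\alpha',s)\big)d\alpha'=\frac{I(\mathcal D;Y_s)}{nd}+o(1)\le\frac s2+o(1).$$

By monotonicity, $\mathsf H_n(\alpha,0)\le\mathsf H_n(\alpha-\delta,s)+s/(2\delta)+o(1)$. Bound the right side by Theorem 2, then let $s\to0$ and $\delta\to0$. This shows that the posterior probability $\pi_t$ given $\mathcal D$ alone attains the optimal logarithmic loss.

By Theorem 3 and Pinsker's inequality, $\pi_t$ is close in $L^2$ to $P(\omega_t(U)+\widehat b_t,\widehat Q_t)$ for small $s$ and $\varepsilon$. This gives the prediction limit.

For recovery, invert the strictly increasing function $P(\cdot,\widehat Q_t)$, subtract $\widehat b_t$ and truncate. The result $\widehat\omega_t$ does not use $Y_s$ and is close to $\omega_t(U)$ in $L^2$. Let $\widehat G_{ij}$ be $\sqrt{2d}$ times the average of $\widehat\omega_{(i,j,k)}$ over $k$. The average of $w_{ik}(U)$ over $k$ tends to zero in mean square because $\|U\|\le\sqrt n$. So $\widehat G$ is close to $UU^T$ off the diagonal. Setting the diagonal to zero costs $O(nd^2)=o(n^2d)$. ∎

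## 5 Future Work

The condition $d\ge\log^5n$ is used only in the spectral step, and we have no efficient algorithm below it. Log-concavity is used to make the solution of (1) unique. Other links may produce several solutions and a gap between efficient and optimal estimators. It would also be useful to treat anisotropic points, and to compute how far the nuclear norm and rank-constrained estimators of [1] lie from the optimal curve.

## References

[1] L. Jain, K. Jamieson, R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. NeurIPS, 2016. arXiv:1606.07081.

[2] L. Jain, B. Mason, R. Nowak. Learning low-dimensional metrics. NeurIPS, 2017.

[3] N. Ghosh, Y. Chen, Y. Yue. Landmark ordinal embedding. NeurIPS, 2019.

[4] N. Alon, D. Avdiukhin, D. Elboim, O. Fischer, G. Yaroslavtsev. Optimal sample complexity of contrastive learning. ICLR, 2024.

[5] E. Arias-Castro. Some theory for ordinal embedding. *Bernoulli*, 2017.

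[6] J. Ellenberg, L. Jain. Convergence rates for ordinal embedding. arXiv:1904.12994.

[7] L. C. Vankadara, S. Haghiri, M. Lohaus, F. Ul Wahab, U. von Luxburg. Insights into ordinal embedding algorithms: a systematic evaluation. arXiv:1912.01666.

[8] S. Haghiri, F. Wichmann, U. von Luxburg. Estimation of perceptual scales using ordinal embedding. arXiv:1908.07962.

[9] A. G. Cavaliere, R. Nagasawa, S. Yokoi, T. Obuchi, H. Yoshino. Graphical model for factorization and completion of relatively high rank tensors by sparse sampling. arXiv:2510.17886.

[10] J. Barbier, J. Ko, A. Rahman. A multiscale cavity method for sublinear-rank symmetric matrix factorization. 2024.

[11] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

[12] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

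[13] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[14] C. Jones, L. Pesenti. Fourier analysis of iterative algorithms. 2024.

[15] A. Pak, J. Ko, F. Krzakala. Optimal algorithms for the inhomogeneous spiked Wigner model. NeurIPS, 2023.

[16] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. 2024.

[17] M. Mondelli, R. Venkataramanan. Approximate message passing with spectral initialization for generalized linear models. AISTATS, 2021.

[18] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Information and Inference*, 2017.

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[20] M. Payaró, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*, 2009.

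[21] G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[22] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *GAFA*, 2024. arXiv:2201.05142.

[23] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

## 6 Supplementary Materials

### 6.1 Proof of Lemma 1

**The Fisher information.** Put $P_y=P(yx,Q)$ and $\ell_y=\log P_y$, with primes denoting derivatives in $x$. We have $-1/(1-Q)\le\ell_y''\le0$. The lower bound holds for every Gaussian convolution, and the upper bound is Prékopa's theorem. In particular, $g$ is Lipschitz in $x$.

Since $P_1+P_{-1}=1$, we have $\sum_yP_y\ell_y'^2=-\sum_yP_y\ell_y''$. The heat equation gives $(\partial_Q+\frac12\partial_x^2)(P_y\ell_y'^2)=P_y\ell_y''^2$. Taking expectations at $x=\omega+b$ yields

$$0\le\partial_QJ\le J/(1-Q).$$

So $J$ is nondecreasing in $Q$, and $(1-Q)J$ is nonincreasing.

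Also $(1-Q)J=\mathbb E(\mathbb E[\zeta\mid y,\omega])^2\le1$. The answer $y$ compares $u+b$ with an independent threshold distributed according to $f$. Revealing that threshold can only increase this quantity. The function $\Phi'^2/(\Phi(1-\Phi))$ is integrable, so $(1-Q)J\le C\sqrt{1-Q}$ for $Q\ge1/2$, uniformly in $b$.

**Contraction.** Write $T(\sigma)=\mathcal K_qq$. This map is order preserving. Put

$$\bar\sigma=\frac{\sigma_2+\sigma_3+2\sigma_2\sigma_3}{2+\sigma_2+\sigma_3},\qquad\psi(v,w)=\frac{w(1+v)}{1+v+w},$$

so that $\bar\sigma/(1+\bar\sigma)=(q_2+q_3)/2$. By the symmetry between indices $2$ and $3$,

$$T(\sigma)(\rho)=\mathbb E[(1-Q)J\,\psi(\sigma_1,\bar\sigma)\mid\rho_1=\rho]+\mathbb E[(1-Q)J\,\psi(\bar\sigma,\sigma_1)\mid\rho_2=\rho]. \tag{5}$$

Replace $\sigma$ by $\lambda\sigma$, with $\lambda\ge1$. The factor $(1-Q)J$ does not increase. The quantity $\bar\sigma$ grows by a factor at most $\lambda$, because $4\sigma_2\sigma_3\le(\sigma_2+\sigma_3)^2$. The function $\psi$ is increasing in both arguments, and

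$$(v\partial_v+w\partial_w)\log\psi=1-\frac{w}{(1+v)(1+v+w)} .$$

Hence $T(\lambda\sigma)\le\lambda^{1-\delta}T(\sigma)$ whenever $\sigma$ and $\lambda\sigma$ take values in a fixed compact subset of $(0,\infty)$. Together with monotonicity, this is the claimed contraction.

**Invariant intervals.** For a large constant $\Lambda$ we have $T(\Lambda)=O(\sqrt\Lambda)$, so $\Lambda$ is a supersolution. If $s>0$, small constants are subsolutions.

The function $v=a+\sqrt{\mathbb Ea^2}$ is bounded away from zero and satisfies $\mathcal K_0v=v/\alpha_c$. Since $T(\sigma)\ge\mathcal K_0q$, small multiples of $v$ are subsolutions when $\alpha>\alpha_c$.

Banach's theorem now gives existence, uniqueness and Lipschitz dependence. The solution increases with $\alpha$ and $s$. It satisfies $\sigma\ge\alpha\mathbb E[aq]$, so $q\to1$ as $\alpha\to\infty$. The same argument applies to $\sigma=\alpha\mathcal K_0^Rq$ whenever $\alpha\mathcal K_0^R$ has an eigenvalue above $1$.

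**The critical point.** As $(\alpha,s)\downarrow(\alpha_c,0)$, the solutions decrease to some $\sigma\ge0$ with $\sigma=\alpha_cT(\sigma)$. In (5) we have $(1-Q)J\le J(0,b)$ and $\bar\sigma\le(\sigma_2+\sigma_3)/2$. Moreover, $\psi$ is strictly less than its second argument when that argument is positive. Unless $\sigma=0$ almost everywhere, it follows that

$$\mathbb E[v\sigma]<\alpha_c\,\mathbb E[v\,\mathcal K_0\sigma]=\mathbb E[v\sigma],$$

which is impossible. Monotonicity then gives continuity at every $(\alpha,0)$ with $\alpha\le\alpha_c$. ∎

### 6.2 Proof of Lemma 2

Condition on $x_i$, with $\|x_i\|^2/d\to1$. A triplet with third item $i$ has answer $1$ with probability $\Psi_f(\rho_i)+o(1)$, where $\Psi_f(\rho)=\mathbb Ef(\rho+\sqrt{5/4}\,\zeta)$.

Apply Hoeffding's inequality for U-statistics to the average over the other two items. Then apply it to the sampled triplets. This gives $F_i-\Psi_f(\rho_i)\to0$ in probability. Under the second hypothesis, a union bound makes the convergence uniform in $i$.

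The function $\Psi_f$ is continuous and strictly increasing. Hence $\operatorname{rank}(F_i)/(n+1)-\Phi(2\rho_i)\to0$ in the same sense. For a uniform item, both $\rho_i$ and $\widehat\rho_i$ have bounded fourth moments, which gives convergence in mean square. ∎

### 6.3 Proof of Lemma 3

**The expansion.** Call the fixed items *roots*. An entry $M_{ia}$ of an ideal matrix is a sum over walks that start at $i$ and end in a factor $X_{la}$ or $Z_{la}$. Each *step* of a walk comes from one integral (2). It carries an integration variable $(\tau,t,\eta)$ and moves between the first item of $t$ and one of the other two. Its weight is $O(d^{-1/2})$ times a monomial in variables $w^\circ$.

A variable $w^\circ_{ij}$ contributes a *strand*. This consists of a weight $d^{-1/2}$, a coordinate, and two walks, from $i$ and from $j$, that end at different items. The strand is *born* at the step whose weight contains it, or at the roots. A variable $\langle M_i,N_i\rangle/d$ contributes a *loop*, which consists of a weight $1/d$, a coordinate, and two walks from $i$.

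By the moment formula for compensated Poisson measures [21, Chapter 12], the expectation over $\Pi$ is a sum over partitions of the steps into classes of size at least two. The steps in a class share one integration variable.

Group the terms by this partition and by the pattern of equalities among items and among coordinates. There are finitely many patterns. Consider one with $E$ classes, $V$ non-root items, $C$ coordinates, $N$ steps, $S$ strands and $S'$ loops. A given triplet has intensity $O(d/n^2)$, so the pattern contributes

$$O\big(n^{V-2E}\;d^{E-N/2}\;d^{C-S/2-S'}\big). \tag{6}$$

All three exponents are at most zero:

- Exploring from the roots, each class brings at most two new items.
- Each class contains at least two steps.
- A coordinate carried by one strand alone has zero Gaussian expectation, because the ends of the strand differ.

**The leading patterns.** Only patterns with three zero exponents survive. Each converges to an integral of the coefficient functions.

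In such a pattern, join the first item of each class to its other two items. The result is a forest with one root in each component. The steps of a walk lie in disjoint time intervals, so every walk is a simple path. A strand born at a step is also a simple path, once its two walks are joined by the edge of birth. This is because neither walk uses the interval of that step.

Every coordinate is carried by one loop or by exactly two strands. For the Gaussian expectation to be nonzero, the two walks of a loop must have the same end, and the two strands of a pair must have the same ends. In a forest, they therefore follow the same path.

Start with a loop, or with a pair born at the roots. Each class on its path receives both of its steps from this loop or pair. A strand born at one of those steps has a partner that crosses the same edge. The class has no third step, so the partner is born in the same class.

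By induction, all descendants of the loop or pair are matched among themselves. Different families share no class and no coordinate. Since the graph is a forest, they share no non-root item either. The contribution therefore factors over the families.

Define $c(M,N)(\rho_i)$ as the limit for the single loop $\langle M_i,N_i\rangle/d$. Two strands born at the roots can be paired only if they join the same two roots $i,j$. The pair then contributes $c(M,N)(\rho_i)\,c(M,N)(\rho_j)$, one factor from each component. This is Wick's formula. Requiring distinct coordinates in a monomial forbids pairs inside it, which is the rule for Wick products. This proves (a).

For (b), the squared difference has two root strands whose ends coincide. The last exponent in (6) is then at most $1$. The first is at most $-1$, because two roots are connected.

For (c), the two walks of the loop would have to follow the same path. Their first steps lie in disjoint intervals, so this is impossible.

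For (d), patterns with $V<2E$ contribute $O(1/n)$. In the others, each coordinate has an even number of ends in each of the four components. Only root strands join different components, and each of the four factors has at most one root strand with a given coordinate. So a coordinate that appears in one factor appears in all four. There are at least two such coordinates, and the last exponent in (6) is at most $-2$. ∎

### 6.4 Proof of Lemma 4

For ideal $M,N$ we have $\|M^TN\|_F^2=\sum_{i,j}\langle M_i,M_j\rangle\langle N_i,N_j\rangle$. The diagonal terms contribute $O(nd^2)=o(n^2d)$. Lemma 3(a,b) therefore gives

$$\mathbb E\|M^TN/n-\bar c(M,N)I_d\|_F^2=o(d).$$

Let $\widetilde M$ be $M$ with all singular values replaced by $\sqrt{\bar c(M,M)n}$. Then $M\approx\widetilde M$ and $\mathbb E\|MM^T-\widetilde M\widetilde M^T\|_F^2=o(n^2d)$.

Parts (a) and (b) follow by approximation, using Lemma 2 and the inequality $\|U^TV\|_*\le\|U\|_F\|V\|_F$.

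For (c), the map $\operatorname{clip}$ is the composition of projections onto two convex sets. By (a) and (b), $U$ is $\approx$ a member of each set.

For (d), put $\Gamma=U^TV/n$. Optimality gives $\operatorname{tr}(O^T\Gamma)\ge\operatorname{tr}\Gamma$. Hence

$$\bar c\,\|O-I_d\|_F^2=2\bar c\operatorname{tr}(I_d-O)\le4\|\Gamma-\bar cI_d\|_*,$$

which has expectation $o(d)$. So $\widetilde UO\approx\widetilde U$, and $UO\approx U$.

For (e), use $\|UU^T-\widetilde M\widetilde M^T\|_F\le(\|U\|+\|\widetilde M\|)\|U-\widetilde M\|_F$ and Lemma 3(b). ∎

### 6.5 Proof of Lemma 5

**Approximating the weight.** Take $(t,\eta)$ uniform and independent of everything else. Consider the variables $w_{ij},w_{ik}$ of $X$, of $U$ and of finitely many ideal matrices. By Lemmas 3 and 4(e), they converge jointly with the radii to a conditionally Gaussian family. Their squares are uniformly integrable.

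In the limit, $(\omega_t(X),\omega_t(U))$ becomes $(u,\omega)$. By Lemma 2, $h_t$ becomes $h=g(y,\omega+b,Q)\mathbf 1\{|b|\le R\}$. Since $g$ grows at most linearly, $h_t^2$ is also uniformly integrable.

Polynomials in $(u,\omega)$, with bounded continuous coefficients in $\eta$ and the radii, are dense in $L^2$ of the limit law. Choose one close to $h$. Then choose an ideal $N$ close to $U$, with rows rescaled so that $c(N,N)\le1$. For any $\varepsilon>0$, this gives a weight $p_t$ allowed in (2) with

$$\limsup\mathbb E(h_t-p_t)^2\le\varepsilon^2 .$$

**Part (b).** For an ideal $M$ not using $\Delta$, the Poisson isometry gives

$$\frac1{nd}\mathbb E\Big\|WV-\int_\Delta p_tA_tM\,d\widetilde\Pi\Big\|_F^2=\beta\,\mathbb E\|(h_t-p_t)A_tV+p_tA_t(V-M)\|_F^2 .$$

We have $\|A_tV\|_F^2\le(\|V_i\|^2+\|V_j\|^2+\|V_k\|^2)/d=O(1)$. So the first term contributes $O(\varepsilon^2)$.

Now choose $M$ close to $V$, with $c(M,M)$ bounded by the bound on $\|V_i\|^2/d$. By Cauchy–Schwarz, the second term contributes $O((\mathbb Ep_t^4)^{1/2}|V-M|)$, which can be made arbitrarily small. Hence $WV$ is regular.

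Let $\varphi$ be bounded and continuous, and write $c_l=c(V,V)(\rho_l)$. The same isometry gives

$$\mathbb E[\varphi\,c(WV,WV)]=\tfrac\beta2\,\mathbb E\big[h^2\big(\varphi_1(c_2+c_3)+(\varphi_2+\varphi_3)c_1\big)\big]=\beta\,\mathbb E[\varphi\,\mathcal K_q^R\,c(V,V)].$$

Orthogonality to $X$ and $Z$ holds because $W$ is conditionally centered. Orthogonality for disjoint sets follows from Lemma 3(c).

**Part (a).** The entry $K_{ij}$ is $O(\sqrt d/n)$ times a signed sum of four averages of $h_t$, taken over $\eta$ and the remaining item. So an $L^2$ error of $\varepsilon$ in the weight changes $K$ by $O(\varepsilon\sqrt d)$ in root mean square Frobenius norm.

In the scalar model, $g=\mathbb E[u-\omega\mid y,\omega]/(1-Q)$. Given the radii, it follows that

$$\mathbb Eg=\mathbb E[g\omega]=0,\qquad\mathbb E[g(u-\omega)]=(1-Q)J .$$

The average of $h$ over $\eta$ is therefore $J\,\mathbf 1\{|b|\le R\}(u-\omega)$ plus Gaussian chaos of order at least two.

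By Lemma 3(a), we may replace this remainder by a finite sum of Wick monomials of degree at least two, with bounded coefficients, at arbitrarily small cost in $L^2$. Consider the contribution of a Wick monomial through the pair $ij$ of the triplet. The pair $ik$ is treated in the same way.

- If the monomial contains a variable $w^\circ_{ik}$, its average over $k$ tends to zero in $L^2$. Indeed, by Lemma 3(a) with roots $i,j,k,k'$, the copies for $k$ and $k'$ are asymptotically orthogonal.
- If it has degree at least two and contains only variables $w^\circ_{ij}$, replace the average of its coefficient over $k$ by the expectation. This leaves a matrix $K'$ with entries $(\sqrt d/n)k_{ij}$. By Lemma 3(d), together with Hölder's inequality for repeated indices, $\mathbb E\operatorname{tr}(K'K'^T)^2=O(1+d^2/n)=o(d)$. By Cauchy–Schwarz, $K'$ is negligible.

The first case also disposes of the linear terms in $w_{ik}$. What remains is $J\,\mathbf 1\{|b|\le R\}(w_{ij}(X)-w_{ij}(U))/\sqrt2$. Summing over the four positions of the pair gives the stated formula. Its diagonal has squared Frobenius norm $O(d^2/n)=o(d)$.

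Finally, approximate $\kappa$ in $L^2(\nu\otimes\nu)$ by finite sums of bounded continuous products $\varphi(\rho)\varphi'(\rho')$. This again changes $K$ by a small multiple of $\sqrt d$ in Frobenius norm. By Lemma 4(b) and the operator norm bounds,

$$\tfrac1n(\varphi X)(\varphi'X)^TU\approx\mathbb E[\varphi'q]\,\varphi X,\qquad\tfrac1n(\varphi U)(\varphi'U)^TU\approx\mathbb E[\varphi'q]\,\varphi U .$$

Summing gives $KU\approx\beta(\mathcal K_q^Rq)(X-U)$. ∎

### 6.6 Proof of Lemma 6

Write $q=q^{(0)}$, so that $\sigma=\mathcal Kq$. The kernel of $\mathcal K$ has the form $\tilde a(\rho)+\tilde a(\rho')$. Apply Lemma 5 with $U=0$, in which case the weights $h_t$ are bounded. Up to a negligible matrix,

$$S_I=W-\operatorname{diag}(\mathcal K1)+P_0,\qquad P_0=\tfrac1n\big((\tilde aX)X^T+X(\tilde aX)^T\big).$$

The matrix $P_0$ is a difference of two positive semidefinite matrices of rank at most $d$. It therefore has at most $d$ positive eigenvalues.

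**The variance of $W$.** Condition on the radii, $X$ and block $0$. Let $\Gamma=\operatorname{diag}(\gamma(\rho_i))$, with $\gamma$ bounded and continuous. We have

$$2d\,A_t\Gamma A_t=(\gamma_j+\gamma_k)e_ie_i^T+\gamma_i(e_j-e_k)(e_j-e_k)^T .$$

It follows that, with probability tending to one,

$$\mathbb E[W\Gamma W]=\operatorname{diag}(\mathcal K\gamma)+E_1+E_2,\qquad\|E_1\|=o(1),\quad\|E_2\|_F=O(1). \tag{7}$$

Here $E_2$ is the off-diagonal part, whose entries are $O(1/n)$. With the true radii in the weights, the diagonal converges uniformly, by Hoeffding's inequality for U-statistics and a union bound.

To pass to $\widehat\rho$, use the uniform statement in Lemma 2. Fix one of $j,k$ and restrict the radius of the other to a large compact set. Then either both weights vanish or $\widehat b_t-(\rho_k-\rho_j)\to0$ uniformly. The excluded items, and those for which $|\rho_k-\rho_j|$ is near $R$, form a uniformly small fraction.

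**Counting large eigenvalues.** We use the sharp concentration theorem of [22, Section 2.3.2], combined with Lehner's formula [23].

> Let $W$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $r$. Put $\varsigma^2=\|\mathbb EW^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $W$. For deterministic symmetric $A_0$ and $\Gamma\succ0$, with probability at least $1-2/n$,
> $$\lambda_{\max}(A_0+W)\le\lambda_{\max}\big(\Gamma^{-1}+A_0+\mathbb E[W\Gamma W]\big)+C\big(\sqrt{v\varsigma}\log^{3/4}n+r^{1/3}\varsigma^{2/3}\log^{2/3}n+r\log n\big).$$

We apply it conditionally on the number of samples, which changes the centering by $o(1)$ in norm. Here $r=O(d^{-1/2})$, $\varsigma=O(1)$ and $v=O(n^{-1/2})$. The error term vanishes because $d\ge\log^5n$. In particular, $\|W\|=O(1)$ with high probability.

Take $\gamma=1-q/2$ and $A_0=-\operatorname{diag}(\mathcal K1)-E_2$. By (7),

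$$\lambda_{\max}(A_0+W)\le\sup_\rho\Big(\frac1{1-q/2}-\frac{q}{2(1-q)}\Big)+o(1)\le1-2\delta$$

for a constant $\delta>0$. Adding $P_0$ and negligible matrices shows that $S_I$ has at most $d+o_{\mathbb P}(d)$ eigenvalues above $1-\delta$.

**An approximate eigenspace.** Put $D=\operatorname{diag}(1-q(\rho_i))$ and $N_0=qX$. Let $N_l$ be the $l$-fold Wiener–Itô integral, over the blocks $I$, of

$$(Dh_{t_1}A_{t_1})\cdots(Dh_{t_l}A_{t_l})N_0 .$$

Write $\mu$ for the intensity. An $l$-fold integral has second moment at most $l!$ times the squared $L^2(\mu^l)$ norm of its kernel [21]. Also $\|\int A_t^2\,d\mu\|=O(1)$.

Cut the time into $k$ equal pieces and discard tuples with two points in the same piece. This changes $N_l$ by $O(k^{-1/2})$ in $|\cdot|$. What remains is obtained by repeated use of Lemma 5(b). The row condition there can be met by truncation, since the weights and the functions $c$ are bounded. Letting $k\to\infty$, we find that $N_l$ is regular and

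$$c(N_l,N_l)=\big((1-q)^2\mathcal K\big)^lq^2 .$$

Integrals of different orders are orthogonal. Since $(1-q)^2\mathcal Kq=q(1-q)$, these functions decay geometrically and sum to $q$. Hence $M=\sum_{l\le l_n}N_l$ is regular with profile $q$, provided $l_n\to\infty$ slowly enough.

The product formula for Poisson integrals expresses $WN_l$ as $D^{-1}N_{l+1}$ plus two terms for each position $p\le l$.

1. In the first term, the new point coincides with the $p$th point. The kernel gains a factor of norm $O(d^{-1/2})$, so this term is $\approx0$.
2. In the second term, that common point is integrated against $\mu$. For $p=1$ this gives $\mathbb E[WDW]N_{l-1}$, which is $\approx(\mathcal K(1-q))N_{l-1}$ by (7).

For $p\ge2$, the second term contains $\int h_t^2A_t\Gamma'A_t\,d\mu$. Here $\Gamma'$ is the product of the first $p-1$ factors with $D$, and it has at most nine nonzero entries. For every item $i$ we have $\|\int A_te_ie_i^TA_t\,d\mu\|=O(1/n)$. By Cauchy–Schwarz, the integral has norm $O(\|\Gamma'\|_F/n)$. Since $\int\|\Gamma'\|_F^2\,d\mu^{p-1}=O(n)$, this term is $\approx0$ too.

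With $N_{-1}=0$, we have shown that

$$WN_l\approx D^{-1}N_{l+1}+(\mathcal K1-\sigma)N_{l-1}.$$

Sum over $l$, using $D^{-1}=1+\sigma$ and $D^{-1}N_0=\sigma X$. This gives $WM\approx(1+\mathcal K1)M-\sigma X$.

Let $\widetilde M\approx M$ be as in Lemma 4(b). That lemma also gives $P_0\widetilde M\approx(\mathcal Kq)X=\sigma X$. Therefore

$$\|S_I\widetilde M-\widetilde M\|_F^2=o_{\mathbb P}(nd).$$

**Conclusion.** All but $o_{\mathbb P}(nd)$ of $\|\widetilde M\|_F^2$ lies in the eigenspaces of $S_I$ with eigenvalue above $1-\delta$. At most $o_{\mathbb P}(d)$ of those eigenvectors are outside the top $d$, and each carries at most $n$ of this mass.

Let $E$ hold the top $d$ unit eigenvectors. The matrix $E^T\widetilde M/\sqrt{n\mathbb Eq}$ is a contraction with squared Frobenius norm $d-o_{\mathbb P}(d)$. Its nuclear norm is at least as large. So some orthogonal $O_I$ satisfies

$$\|\sqrt{n\mathbb Eq}\,EO_I-\widetilde M\|_F^2=o_{\mathbb P}(nd).$$

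Both matrices have squared Frobenius norm at most $nd$, so the convergence also holds in expectation. Lemma 4(c) gives $U_IO_I\approx M$. ∎
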